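\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{No Explicit Formula for the Best\\ Convergence Rate of Nesterov's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safavi et al.\ (2018) solved a small semidefinite program (SDP) in closed form
and obtained an explicit bound on the convergence rate of Nesterov's
accelerated method (NAM) for strongly convex functions. They asked for the best
bound that Integral Quadratic Constraints (IQC) can give, and for explicit
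bounds that cannot be improved. We show that there is no such explicit bound.
With the best constant step size and momentum, the exact worst-case rate at
condition number $\kappa$ is
$1-\sqrt{2/(3\kappa)}-(c-\rho(\kappa))/\kappa$, where $c$ is given by a Fourier
extremal problem and $\rho(\kappa)$ tends to zero no faster than $1/\log\kappa$.
For large $\kappa$ this rate consists of infinitely many algebraic pieces, and
it fails to be smooth where they meet. Every SDP of fixed size with
semialgebraic data overestimates it by at least a constant times $1/\kappa$, and
an exact IQC proof must compare iterates that are at least of order
$\sqrt{\kappa}\log\kappa$ steps apart. Analogous statements hold for the
standard step size, both with the best momentum and with the momentum of
Safavi et al.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^p} f(x)
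\end{equation}
in the following setting.

\begin{assumption}\label{assumption}
We have $0<m<L<\infty$, and $f$ belongs to the set $S_p(m,L)$ of $m$-strongly
convex functions on $\mathbb{R}^p$ with an $L$-Lipschitz gradient. The dimension
$p$ is arbitrary. We write $\kappa=L/m$, and $x_*$ for the minimizer of $f$.
\end{assumption}

NAM is the iteration in Algorithm~\ref{alg:NAM}. A \emph{tuning} is a choice of
constants $\alpha>0$ and $\beta\ge0$. The \emph{exact rate} $\tau_*$ of a tuning
is the infimum of the numbers $\tau$ such that
\begin{equation}\label{eq:rate}
\|x_t-x_*\|\le C\tau^t\sqrt{\|x_0-x_*\|^2+\|x_1-x_*\|^2}\qquad(t\ge0),
\end{equation}
with $C$ independent of $p$, $f$, $x_0$ and $x_1$.

\begin{algorithm}[h]
\caption{NAM with step size $\alpha$ and momentum $\beta$}\label{alg:NAM}
\begin{algorithmic}[1]
\STATE Choose $x_0,x_1\in\mathbb{R}^p$
\FOR{$t=1,2,\dots$}
\STATE $y_t=(1+\beta)x_t-\beta x_{t-1}$
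\STATE $x_{t+1}=y_t-\alpha\nabla f(y_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the classical tuning $\alpha=1/L$,
$\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, Nesterov \cite{Nesterov} proved that
$\tau_*^2\le1-1/\sqrt\kappa$. On quadratic functions, the best tuning has the
rate $\tau_{LQ}\triangleq1-2/\sqrt{3\kappa+1}$ \cite{Lessard}. For general
functions, Lessard et al.\ \cite{Lessard} used IQC to turn the search for bounds
on $\tau_*$ into an SDP. Safavi, Joshi, Fran\c{c}a and Bento \cite{Safavi} found
an analytic solution of this SDP. For
\begin{equation}\label{eq:SJtuning}
\alpha=\frac1L,\qquad
\beta=\frac{2\kappa-\sqrt{2\kappa-1}-1}{2(\kappa+\sqrt{2\kappa-1})},
\end{equation}
it gives
\begin{equation}\label{eq:SJrate}
\tau_*\le\tau_{SJ}\triangleq\sqrt{1-\sqrt{2\kappa-1}/\kappa}.
\end{equation}

Their paper ends with three problems: to find the best bound that IQC can produce
for NAM, to derive explicit bounds that provably cannot be improved, and to
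construct functions on which such bounds are attained. These problems concern the
following functions of $\kappa$:
\begin{equation}\label{eq:three}
\tau^{(1)}_*\triangleq\tau_*\text{ for the tuning \eqref{eq:SJtuning}},\qquad
\tau^{(2)}_*\triangleq\inf_{\beta\ge0}\tau_*\big|_{\alpha=1/L},\qquad
\tau^{(3)}_*\triangleq\inf_{\alpha>0,\ \beta\ge0}\tau_* .
\end{equation}
There was good reason to expect formulas for them. Gradient descent has an
explicit exact rate, and so does the triple momentum method
\cite{VanScoy,DroriTaylor}.

The contribution of this paper is to prove that none of the functions in
\eqref{eq:three} has a formula. We determine each of them up to $o(1/\kappa)$ and
show that the remainder is at least of order $1/(\kappa\log\kappa)$. No algebraic
function behaves in this way. We also show that each of them is piecewise
algebraic for large $\kappa$. Together, these facts force infinitely many points
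of non-smoothness, which excludes formulas involving exponentials and logarithms
as well. In addition, we show that every algebraic upper bound can be improved,
and we bound from below the memory that an exact IQC proof requires.
Theorem~\ref{th:main} contains the precise statements.

\section{Related Work}

The SDP of \cite{Lessard} has been refined in several ways. Taylor et al.\
\cite{TaylorLyap} search over quadratic Lyapunov functions of a fixed order.
Gannot \cite{Gannot} derives explicit bounds in the frequency domain. Dobson et
al.\ \cite{Dobson} obtain bounds for a range of tunings as roots of a polynomial.
Every bound of this kind is a semialgebraic function of the parameters, so our
negative result applies to it.

Drori and Taylor \cite{DroriTaylor} prove that no first-order method has a rate
below $1-1/\sqrt\kappa$. This number exceeds $\tau_{LQ}$, which answers the
question in \cite{Safavi} of whether IQC can reach $\tau_{LQ}$.

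Kharitenko and Scherer \cite{Kharitenko} show that the stability test based on
Zames--Falb multipliers is exact when the dimension is unrestricted. For the
heavy-ball method, Goujaud et al.\ \cite{Goujaud} build cycles from roots of
unity, and \cite{Hernanz,PVT1} study worst-case rates by means of spirals and
spectral interpolation.

The closest work is that of Pokutta and Stellato \cite{Pokutta}. For the
classical tuning, they characterize $\tau_*$ through measures on a circle, show
that finitely many planar spirals attain it, and prove that
$\tau_*=1-2/(3\sqrt\kappa)+o(\kappa^{-1/2})$. By computing a Galois group at one
value of $\kappa$, they rule out a formula by radicals with rational
coefficients, and they point out that other closed forms are not excluded. In
particular, that argument allows $\tau_*$ to be a root of one fixed polynomial,
or the value of one fixed SDP. Our Theorem~\ref{th:spectral} is their
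characterization, written for an arbitrary tuning, and we claim no novelty for it.

Finally, Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PVT2} find the leading term of
the exact rate for a family of momentum methods that contains NAM, including a
tuning with rate $1-\sqrt{2/(3\kappa)}+o(\kappa^{-1/2})$. Thus the terms of order
$\kappa^{-1/2}$ in our expansions are not new. Our results concern what comes
after them.

\section{Main results}

We begin with known material. Replacing $f$ by $\alpha f$ and translating, we may
assume that the step size is $1$, that $x_*=0$ and $f(0)=0$, and that
$f\in S_p(q,\lambda)$, where
\[
q=\alpha m,\qquad\lambda=\alpha L .
\]
To a triple $(y_i,g_i,f_i)$ we associate
\[
u_i=g_i-qy_i,\qquad v_i=\lambda y_i-g_i,\qquad
h_i=(\lambda-q)\big(f_i-\tfrac q2\|y_i\|^2\big)-\tfrac12\|u_i\|^2 .
\]
In these variables the interpolation theorem reads as follows.

\begin{theorem}[{\cite[Theorem 4]{THG}}]\label{th:interp}
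Given finitely many triples, there is an $f\in S_p(q,\lambda)$ with $f(y_i)=f_i$
and $\nabla f(y_i)=g_i$ if and only if
\begin{equation}\label{eq:interp}
h_j\ge h_i+\langle u_i,v_j-v_i\rangle\qquad\text{for all }i,j .
\end{equation}
\end{theorem}

The minimizer contributes the triple $(0,0,0)$, and the inequalities involving it
are $0\le h_i\le\langle u_i,v_i\rangle$. Let
\[
\chi_q(z)=z^2-(1-q)\big((1+\beta)z-\beta\big),
\]
and define $\chi_\lambda$ likewise. Along Algorithm~\ref{alg:NAM} we have
$g_t=y_t-x_{t+1}$. Hence, with $\mathsf Sx_t=x_{t+1}$,
\begin{equation}\label{eq:uv}
u_{t+1}=-\chi_q(\mathsf S)x_t,\qquad v_{t+1}=\chi_\lambda(\mathsf S)x_t .
\end{equation}
Let $\tau_Q>0$ be the largest modulus of a root of $\chi_q\chi_\lambda$.
Quadratic functions show that $\tau_*\ge\tau_Q$.

For $\tau>0$, $w=e^{i\theta}$ and a finite positive measure $\mu$ on the unit
circle, put
\begin{equation}\label{eq:B}
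B(w)=-\chi_q(\tau\bar w)\chi_\lambda(\tau w),\qquad
R_k=\int\re\big[B(w)w^k\big]\,d\mu .
\end{equation}
The integrand is even in $\theta$, so we may assume that $\mu$ is supported on
$0\le\theta\le\pi$. For $N\in\{1,2,\dots,\infty\}$, we call $\tau$
\emph{$N$-feasible} if there are $\mu\ne0$ and $F,G\ge0$ such that
\begin{equation}\label{eq:feas}
R_0=F+G,\qquad R_k\le F\tau^k+G\tau^{-k}\quad(k\in\mathbb Z,\ |k|\le N).
\end{equation}
Large $\tau$ are not feasible, because then $\re B<0$. Let $\tau_N$ be the
supremum of the $N$-feasible numbers, and define $\tau_N^{(i)}$ as in
\eqref{eq:three}, with $\tau_N$ in place of $\tau_*$.

\begin{theorem}[cf.\ \cite{Pokutta}]\label{th:spectral}
For every tuning, $\tau_*$ is the largest $\infty$-feasible number. In
particular, $\tau_*\le\tau_N$ for all $N$.
\end{theorem}

\begin{proof}
Let $\xi_t=(x_t,x_{t+1})$, and let $W_n$ be the supremum of
$\|\xi_n\|/\|\xi_0\|$ over all $p$, $f$ and $\xi_0\ne0$. This sequence is
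submultiplicative, so $\tau_*=\lim W_n^{1/n}$ and $W_n\ge\tau_*^n$.

Suppose that $\tau$ is $\infty$-feasible. In $L^2(\mu)$, regarded as a real
Hilbert space, set $x_t=(\tau w)^t$ and $h_{t+1}=F\tau^{2t}$, and define $y_t$
and $g_t$ by the algorithm. By \eqref{eq:uv},
$\langle u_{t+1},v_{t+1+k}\rangle=\tau^{2t+k}R_k$. Thus \eqref{eq:interp} for
$j=i+k$ is the $k$th inequality in \eqref{eq:feas}, and the inequalities
involving the minimizer are $F,G\ge0$. Theorem~\ref{th:interp}, applied in the
span of the first $n+2$ iterates, gives $W_n\ge\tau^n$. So $\tau\le\tau_*$.

Now let $\tau=\tau_*$. For each $n\ge1$ choose a trajectory with
$\|\xi_0\|=1/n$ and $\|\xi_n\|\ge\tau^n/(2n)$. Form the orthogonal direct sum of
these trajectories, adding the numbers $h_t$. It satisfies \eqref{eq:interp},
\eqref{eq:uv} and $\tau^t/(2t)\le\|\xi_t\|\le2W_t$ for $t\ge1$. Put
$\bar x_t=\tau^{-t}x_t$. Following a device of Patterson \cite{Patterson}, let
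$\pi_t=t^2e^{-\delta t}$ and $\Sigma=\sum_t\pi_t\|\bar x_t\|^2$. Then $\Sigma$ is
finite for $\delta>0$ and tends to infinity as $\delta\downarrow0$.

Call $\Sigma^{-1}\sum_t\pi_ta_t$ the average of a sequence $a_t$. For fixed $j$,
we have $\pi_{t+j}/\pi_t\to1$ as $t\to\infty$ and $\delta\to0$, and finitely many
terms contribute nothing in the limit. Hence, if
$|a_t|\le C\sum_{j=0}^{n}\|\bar x_{t+j}\|^2$ for some $C$ and $n$, the average
stays bounded and changes by $o(1)$ when the sequence is shifted. Along a
subsequence $\delta\to0$, the averages of
$\langle\bar x_{t+i},\bar x_{t+j}\rangle$ therefore converge to numbers
$K_{j-i}$, and those of $\tau^{-2t}h_{t+1}$ converge to some $F$. The sequence
$K_k$ is real and positive definite, with $K_0=1$. By Herglotz's theorem,
$K_k=\int\cos k\theta\,d\mu$ for a probability measure $\mu$. Averaging the
inequalities \eqref{eq:interp}, each multiplied by $\tau^{-2t}$, gives
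\eqref{eq:feas} with $G=R_0-F$.
\end{proof}

\begin{remark}\label{rem:sdp}
If $\tau$ is $N$-feasible, the sequence $x_t=(\tau w)^t$ satisfies every
inequality \eqref{eq:interp} that involves the minimizer or has $|i-j|\le N$. So
no argument that uses only these inequalities can prove a rate below $\tau_N$. We
say that such an argument has \emph{memory $N$}. The IQC used in \cite{Safavi}
has memory $1$. For finite $N$, \eqref{eq:feas} depends on $\mu$ only through
$K_0,\dots,K_{N+2}$, and these numbers come from a measure exactly when their
Toeplitz matrix is positive semidefinite. Thus \eqref{eq:feas} is an SDP. By the
Tarski--Seidenberg theorem \cite{BCR}, each $\tau_N^{(i)}$ is a
\emph{semialgebraic} function of $\kappa$, that is, its graph is described by
finitely many polynomial equations and inequalities.
\end{remark}

We reach our main result through a series of steps. The first concerns an
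extremal problem, which will turn out to be the limit of \eqref{eq:feas} for
large $\kappa$. Throughout, $c$ denotes a positive constant that may change from
line to line.

For a positive measure $\mu$ on $[0,\infty)$, write $M_j=\int\omega^j\,d\mu$. We
only consider measures with $M_0+M_4<\infty$. Define
\begin{equation}\label{eq:Phi}
\phi_\omega(T)=\omega^2\cos\omega T-\omega\sin\omega T-\omega^2e^{-T},\qquad
\Phi_\mu(T)=\int\phi_\omega(T)\,d\mu(\omega).
\end{equation}
Let $\cA_\Lambda$ be the convex cone of nonzero measures with $\Phi_\mu\le0$ on
$[0,\Lambda]$. For real $b$ and $d$, set
\begin{align}
Q_{b,d}(\omega)&=(\omega^2-1)^2-2b(\omega^2-1)-2d(3\omega^2+1),\label{eq:Q}\\
J_b(\mu)&=\frac{M_4-2M_2+M_0-2b(M_2-M_0)}{2(M_0+3M_2)},\qquad
D(b,\Lambda)=\inf_{\mu\in\cA_\Lambda}J_b(\mu).\label{eq:J}
\end{align}
Thus $\int Q_{b,d}\,d\mu=2(M_0+3M_2)(J_b(\mu)-d)$. The quantities that govern
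\eqref{eq:three} are
\begin{equation}\label{eq:Di}
D_1(\Lambda)=D(0,\Lambda),\qquad
D_2(\Lambda)=D_3(\Lambda)=\inf\Big\{\tfrac18(M_4-1):\mu\in\cA_\Lambda,\ M_0=M_2=1\Big\}.
\end{equation}
They are nonnegative and nondecreasing in $\Lambda$.

We record some elementary facts. With $V(T)=e^{-T}-1+T\ge0$,
\begin{equation}\label{eq:split}
\phi_\omega(T)/\omega^2=-V(T)-(1-\cos\omega T)+\big(T-\omega^{-1}\sin\omega T\big).
\end{equation}
Hence $\Phi_\mu(T)\le-M_2T^2/2$ for $T\le0$, and $\Phi_\mu(T)\le M_4T^3$ for
$T\ge0$. Also $\Phi_\mu''(0)=-M_2-M_4$. Taking a weighted geometric mean, we get,
for $\delta>0$,
\begin{equation}\label{eq:repair}
\Phi_\mu\le\delta\ \text{ on }[0,\Lambda]\quad\Longrightarrow\quad
\Phi_\mu(T)\le\delta^{1/3}M_4^{2/3}T^2\ \text{ on }[0,\Lambda].
\end{equation}
If $K(T)=\int\cos\omega T\,d\mu$, then $\Phi_\mu=K'-K''-M_2e^{-T}$. The following
measures lie in every $\cA_\Lambda$.
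\begin{itemize}
\item The point mass at $0$. It gives $D(b,\Lambda)\le b+\frac12$.
\item The half-normal law $\gamma_v$, with $K=e^{-vT^2/2}$ and
$(M_0,M_2,M_4)=(1,v,3v^2)$. Indeed, $K'-K''=v(1-T-vT^2)K\le ve^{-T}$. The choices
$v=\frac12$ and $v=1$ give $D_1\le\frac3{20}$ and $D_2\le\frac14$.
\item The exponential law $\nu=e^{-\omega}d\omega$, with $K=1/(1+T^2)$ and
$(M_0,M_2,M_4)=(1,2,24)$. Here
\begin{equation}\label{eq:nu}
K'-K''=\frac{2(1-T-3T^2-T^3)}{(1+T^2)^3},\qquad\text{so}\qquad
\Phi_\nu(T)\le-\frac{T^2}{(1+T^2)^3}\quad(T\ge0).
\end{equation}
\end{itemize}

Clearly $D(b,\Lambda)\le D_2(\Lambda)$ for every $b$. Moreover,
\begin{equation}\label{eq:lagrange}
D(b_\Lambda,\Lambda)=D_2(\Lambda)\qquad\text{for some }
b_\Lambda\in[-\tfrac12,\tfrac{21}2].
\end{equation}
To see this, consider the ratio $\int Q_{0,D_2(\Lambda)}\,d\mu/(M_2-M_0)$. Its
numerator is nonnegative for measures in $\cA_\Lambda$ with $M_2=M_0$. A measure
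with $M_2<M_0$ and one with $M_2>M_0$ have a positive combination of this kind,
so the ratio of the first is at most the ratio of the second. Choose $2b_\Lambda$
between the two sets of ratios. The point mass at $0$ and $\nu$ give the stated
range.

The next theorem is the source of the logarithm. It says that $D_i(\Lambda)$
approaches its limit $D_i(\infty)$ slowly.

\begin{theorem}\label{th:growth}
There are constants $C_1,\Lambda_0\ge1$ and $c>0$ such that, for $i=1,2,3$ and
$\Lambda\ge\Lambda_0$,
\[
D_i(C_1\Lambda)\ge D_i(\Lambda)+c/\Lambda .
\]
In particular, $D_i(\infty)>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a long window forces mass at low frequencies.}
Fix a smooth function $\Theta\ge0$ on $[0,\infty)$ that equals $x+x^2$ near $0$
and vanishes for $x\ge1$. Integration by parts gives
\[
\psi(u)\triangleq u\int_0^1\Theta(x)\sin ux\,dx=-2u^{-2}+O(u^{-3})
\qquad(u\to\infty).
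\]
So there is a $C_0\ge1$ with $\psi\le C_0$ on $[0,C_0]$ and $\psi\le0$ beyond.

Let $\mu\in\cA_{2H}$ have $M_2=1$ and $M_4\le3$, and let
$\Gamma(T)=\int\omega\sin\omega T\,d\mu$. For $T\ge0$ we have $|\Gamma(T)|\le T$
and $\Gamma(T)\ge T-T^3/2$. The condition $\Phi_\mu\le0$ says that
$(e^{-T}\Gamma)'\le e^{-2T}$. Integrating it from $T$ to $2H$ gives a second
lower bound,
\[
\Gamma(T)\ge-\tfrac12e^{-T}-2He^{-H}\qquad(0\le T\le H).
\]
We use the first bound for $T\le\sqrt2$ and the second for $T>\sqrt2$. Since
$H\Theta(T/H)$ is $O(T)$ and tends to $T$ as $H\to\infty$, dominated convergence
yields, uniformly in $\mu$,
\begin{align*}
HC_0\,\mu([0,C_0/H])&\ge H\int\psi(H\omega)\,d\mu
=\int_0^HH\Theta(T/H)\,\Gamma(T)\,dT\\
&\ge\int_0^{\sqrt2}\Big(T^2-\frac{T^4}2\Big)dT-\frac12\int_{\sqrt2}^\infty Te^{-T}dT-o(1)\\
&=\frac{4\sqrt2}{15}-\frac{1+\sqrt2}2e^{-\sqrt2}-o(1).
\end{align*}
The constant exceeds $0.08$. Take $H=4C_0\Lambda$ and $C_1=8C_0$. For large
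$\Lambda$ we obtain
\begin{equation}\label{eq:mass}
a\triangleq\mu\big([0,1/(4\Lambda)]\big)\ge c/\Lambda .
\end{equation}

\emph{Step 2: on a shorter window, half of this mass is unnecessary.}
For $T\ge0$ we have $\min(T,T^2)\le3V(T)$. If $\omega\le1/\Lambda$ and
$0\le T\le\Lambda$, then $\omega T\le\min(1,T)$. Therefore
$1-\cos\omega T\le\frac32V(T)$ and $0\le T-\omega^{-1}\sin\omega T\le\frac12V(T)$.
By \eqref{eq:split},
\[
\tfrac12\omega^2V(T)\le-\phi_\omega(T)\le\tfrac52\omega^2V(T).
\]
Form $\mu'$ from $\mu$ by deleting the mass in $[0,1/(4\Lambda)]$ and placing the
mass $a/2$ at $1/\Lambda$. On $[0,\Lambda]$,
\[
\Phi_{\mu'}-\Phi_\mu\le\big(\tfrac5{32}-\tfrac14\big)a\Lambda^{-2}V\le0 .
\]
So $\mu'\in\cA_\Lambda$. Its moments satisfy $M_0'=M_0-a/2$ and
$|M_j'-M_j|\le a/\Lambda^2$ for $j=2,4$.

\emph{Step 3: the objective decreases.}
For $i=1$, choose $\mu\in\cA_{C_1\Lambda}$ with
$J\triangleq J_0(\mu)\le\min\{\frac3{20},D_1(C_1\Lambda)+\Lambda^{-2}\}$. Then
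$M_4+0.7M_0\le2.9M_2$. After scaling to $M_2=1$, we have $M_4\le3$ and $M_0\le5$,
so Steps 1 and 2 apply. For large $\Lambda$,
\[
\int Q_{0,J}\,d\mu'=-(1-2J)a/2+O(a/\Lambda^2)\le-a/4,
\]
and hence $J_0(\mu')\le J-ca$.

For $i=2,3$, choose $\mu\in\cA_{C_1\Lambda}$ with $M_0=M_2=1$ and $M_4\le3$ that
is optimal to within $\Lambda^{-2}$. Let $\mu''=\mu'+t\gamma_{1/4}$, where
$t=\frac43(M_2'-M_0')\in[a/2,a]$. Then $M_0''=M_2''$. Since $M_4\ge1$,
\[
M_4''-M_4M_2''=t\big(\tfrac3{16}-\tfrac14M_4\big)+O(a/\Lambda^2)\le-ca .
\]
So $\mu''/M_2''$ has fourth moment at most $M_4-ca$. In all cases,
\eqref{eq:mass} completes the proof.
\end{proof}

We now connect \eqref{eq:feas} with this extremal problem. Assume that
$\frac12\le\lambda\le2$ and that $\kappa$ is large. Define $\ell$, $\eps$, $b$ and
$\htau$ by
\begin{equation}\label{eq:scaling}
\ell=\log\kappa,\qquad q=2\eps^2,\qquad\beta=1-3\eps+(5+b)\eps^2,\qquad
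\htau(d)=1-\eps-(\tfrac12+d)\eps^2 .
\end{equation}
Note that $\frac12\kappa^{-1/2}\le\eps\le\kappa^{-1/2}$. From now on, the
constants in our conclusions, and the meaning of ``$\kappa$ large'', depend only
on the constants in hypotheses such as $b=O(1)$. We write $\tilde O(x)$ for
$O(x\ell^{C})$ with some constant $C$.

Since $\chi_q(\tau)=q\tau^2-(1-q)(1-\tau)(\tau-\beta)$, for $d=O(1)$ we have
\begin{equation}\label{eq:chi}
\chi_q(\htau(d))=(b+\tfrac12-d)\eps^3+O\big((1+|b|)\eps^4\big).
\end{equation}
If $b=O(1)$, the roots of $\chi_q$ are therefore $\htau(b+\frac12)+O(\eps^3)$ and
$1-2\eps+O(\eps^2)$.

Let $z=\tau w$, $P(z)=\chi_q(z)/z^2$ and $\zeta=(\lambda-1)/(\lambda-q)$. Then
$\chi_\lambda(z)=\frac{\lambda-q}{1-q}z^2(1-\zeta P(z))$. Multiplying $B$ by a
positive number does not affect feasibility, so from now on we take
\begin{equation}\label{eq:BE}
B=\eps^{-2}\big(\zeta|P(z)|^2-\overline{P(z)}\big),\qquad
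E=\re\big[B\cdot(\bar z-1)\big].
\end{equation}
The inequality in \eqref{eq:feas} with $k=-1$ becomes
\begin{equation}\label{eq:lagone}
\int E\,d\mu+(1-\tau^2)G\le0 .
\end{equation}

\begin{theorem}\label{th:expand}
Let $\tau=\htau(d)$ with $d=O(1)$.
\begin{enumerate}
\item Suppose that $b\eps=\eta+O(\eps)$ with $0\le\eta\le1$. Then, for
$\theta=\eps\omega$ and all $\omega\ge0$,
\begin{align}
B&=\omega^2+i(1-\eta)\omega-\eta+O\big(\eps(1+\omega^4)\big),\label{eq:Bexp}\\
2\eps^{-2}E&=Q_{b,d}(\omega)+O\big((1+|b|)(\eps+\eps^2\omega^2)(1+\omega^4)\big).\label{eq:Eexp}
\end{align}
\item Suppose that $b=O(1)$, $\lambda\ge1$ and $\tau>\tau_Q$. Then, for
$\sqrt\eps\le\theta\le\pi$ and $k\in\mathbb Z$,
\begin{equation}\label{eq:high}
E>0,\qquad E\ge c(\pi-\theta)^2,\qquad|\re(Bw^k)|=O(\eps^{-1}+|k|)\,E .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s=|w-1|^2=2-2\cos\theta$. Direct expansion gives the identities
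\begin{align}
\tau^2\overline{P(z)}&=\chi_q(\tau)+(1-q)\big[2\beta-(1+\beta)\tau\big](w-1)+(1-q)\beta(w-1)^2,\label{eq:id1}\\
\eps^2E&=\re\big[P(z)(1-z)\big]-\zeta|P(z)|^2\big(1-\tau+\tau s/2\big),\label{eq:id2}\\
2\tau^2\re\big[P(z)(1-z)\big]&=2(1-\tau)\chi_q(\tau)
+\big[\tau^3+(1-q)((1+2\beta)\tau-4\beta)\big]s+(1-q)\beta s^2.\label{eq:id3}
\end{align}
By \eqref{eq:scaling}, the square brackets on the right of \eqref{eq:id1} and
\eqref{eq:id3} equal, respectively,
\[
-(1-\eta)\eps+O(\eps^2)\qquad\text{and}\qquad
-(2+2b+6d)\eps^2+O\big((1+|b|)\eps^3\big).
\]
In particular, $|P(z)|=O(\eps^2+s)$. Part 1 now follows from \eqref{eq:chi} and
the estimates $w-1=i\theta+O(\theta^2)$, $s\le\theta^2$ and
$s=\theta^2+O(\theta^4)$.

For part 2, the condition $\tau>\tau_Q$ gives $\chi_\lambda(-\tau)>0$, that is,
$\delta\triangleq1-\zeta P(-\tau)>0$. Since $P(-\tau)=4+O(\eps)$, we have
$0\le\zeta\le\frac14+O(\eps)$. For $\theta\ge\sqrt\eps$ we have $s\ge\eps/2$, and
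\eqref{eq:id1}--\eqref{eq:id3} give
\begin{equation}\label{eq:Ehigh}
\eps^2E/s^2=\tfrac12(1-\zeta s)+O(\sqrt\eps),\qquad\eps^2|B|=O(s).
\end{equation}
If $s\le2$ or $\zeta\le\frac18$, then $\eps^2E\ge s^2/5$, and \eqref{eq:high}
follows.

Let $s\ge2$ and $\zeta>\frac18$. Since $E$ is a polynomial of degree at most
three in $s$, the first estimate in \eqref{eq:Ehigh} may be differentiated on
$[2,4]$. So $\eps^2E/s^2$ has derivative at most $-\frac1{20}$ there. At $s=4$ we
have $\eps^2E=(1+\tau)P(-\tau)\delta$. Hence $\eps^2E\ge c(\delta+\varphi^2)$,
where $\varphi=\pi-\theta$. On the other hand, $\eps^2B$ is a Laurent polynomial
in $w$ with bounded real coefficients, and its value at $w=-1$ is
$-P(-\tau)\delta$. Thus $\eps^2\re B=O(\delta+\varphi^2)$ and
$\eps^2\im B=O(\varphi)$. As $|\sin k\theta|\le|k|\varphi$, we again obtain
\eqref{eq:high}.
\end{proof}

The next two theorems produce slow trajectories by a common construction. Given
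$\tau=\htau(d)$ and a measure $\mu$ on $[0,\infty)$, we transport $\mu$ to the
circle by $\omega\mapsto e^{i\eps\omega}$ and set
\begin{gather}
r(T)=\int\re\big[Be^{i\omega T}\big]\,d\mu,\qquad
G=-\frac{1}{1-\tau^2}\int E\,d\mu,\qquad F=r(0)-G,\label{eq:construct}\\
\Delta(T)=r(T)-F\tau^{T/\eps}-G\tau^{-T/\eps}.\nonumber
\end{gather}
Then $R_k=r(\eps k)$. So $\tau$ is $N$-feasible if $F,G\ge0$ and
$\Delta(\eps k)\le0$ for $|k|\le N$. By construction,
$\Delta(0)=\Delta(-\eps)=0$. Hence, if $\Delta$ is concave on an interval
containing $[-\eps,0]$, it is nonpositive at all multiples of $\eps$ in that
interval. Note also that $\tau^{1/\eps}=e^{-1+O(\eps)}$.

\begin{theorem}\label{th:lower}
Let $b=O(1)$ and $\min(N\eps,\ell)\le\Lambda\le\ell$. Then
\[
\tau_N\ge\htau\big(D(b,\Lambda)+O(\ell^{-2})\big).
\]
\end{theorem}

\begin{proof}
Choose $\mu_0\in\cA_\Lambda$ with $M_0+3M_2=1$ and
$J_b(\mu_0)\le D(b,\Lambda)+\ell^{-2}$. Its fourth moment is $O(1)$. Let $\mu$ be
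the restriction of $\mu_0$ to $[0,\ell^{13}]$, plus $\ell^{-2}\nu$. The
restriction changes $M_0$, $M_2$ and the values of $\Phi$ on $[0,\Lambda]$ by
$O(\ell^{-26})$, and it does not increase $M_4$. By \eqref{eq:repair} and
\eqref{eq:nu},
\begin{equation}\label{eq:margin}
J_b(\mu)\le D(b,\Lambda)+O(\ell^{-2}),\qquad
\Phi_\mu(T)\le-c\,\ell^{-8}T^2\quad(T\le\Lambda).
\end{equation}
The moments of $\mu$ satisfy $M_2\ge2\ell^{-2}$, $M_4=O(1)$, and
$M_j=\tilde O(1)$ for each fixed $j$.

Apply \eqref{eq:construct} with $d=J_b(\mu)+\ell^{-2}$. Theorem~\ref{th:expand},
with $\eta=0$, gives
\[
G=(\tfrac12+o(1))\,\eps\ell^{-2},\qquad F=M_2+\tilde O(\eps),\qquad
r(T)=\Phi_\mu(T)+M_2e^{-T}+\tilde O(\eps).
\]
The last estimate is uniform on $\mathbb R$ and also holds for the first two
derivatives. In particular, $F,G>0$ and $r=O(1)$. We check four ranges of $T$.
\begin{itemize}
\item If $|T|\le\eps^{1/4}$, then $\Delta''(T)=-M_2-M_4+\tilde O(\eps^{1/4})<0$,
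so concavity applies.
\item If $-3\le T\le\Lambda$ and $|T|\ge\eps^{1/4}$, then
$\Delta(T)\le\Phi_\mu(T)+\tilde O(\eps)<0$ by \eqref{eq:margin}.
\item If $T\le-3$, then
$r(T)\le M_2(2+|T|)\le\frac12M_2e^{0.9|T|}\le F\tau^{T/\eps}$.
\item If $T\ge\ell$, then $G\tau^{-T/\eps}\ge c\sqrt\kappa\,\ell^{-2}\ge r(T)$.
\end{itemize}
These ranges cover $[-N\eps,N\eps]$, so $\htau(d)$ is $N$-feasible.
\end{proof}

To optimize over $\beta$, we must also know that unbounded values of $b$ are
never competitive.

\begin{theorem}\label{th:localize}
If $\tau_*\le1-\eps+O(\eps^2)$, then $b=O(1)$.
\end{theorem}

\begin{proof}
Choose $d=O(1)$ with $\tau=\htau(d)>\tau_*$. The roots of $\chi_q$ have modulus
less than $\tau$, so $\chi_q(\tau)>0$ and $(1-q)\beta<\tau^2$. By \eqref{eq:chi}
and \eqref{eq:scaling}, this gives $b\ge-O(1)$ and $b\eps\le1+O(\eps)$. Suppose
that $b$ exceeds a large constant. We show that $\tau$ is then $\infty$-feasible,
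contrary to Theorem~\ref{th:spectral}.

Let $\eta=\min(1,b\eps)$ and apply \eqref{eq:construct} to $\nu$. Since
$\int Q_{b,d}\,d\nu=21-2b-14d$, Theorem~\ref{th:expand} gives
$G=\frac12\eps(b+O(1))$. Thus $G\ge\eps$, $G=\eta/2+O(\eps)$ and
$F=2-3\eta/2+O(\eps)\ge\frac13$. With $K=1/(1+T^2)$, we also have, uniformly and
with two derivatives,
\[
r=(1-\eta)r_0+\eta r_1+O(\eps),\qquad r_0=K'-K'',\qquad
r_1=-K-K''=\frac{1-8T^2-T^4}{(1+T^2)^3}.
\]
As $r$ is bounded, there is a constant $T_1\ge1$ such that $\Delta<0$ for
$T\le-T_1$. On $[-T_1,T_1]$,
\[
\Delta=(1-\eta)\Phi_\nu+\eta(r_1-\cosh T)+O(\eps)
\]
in the $C^2$ norm. Both $\Phi_\nu$ and $r_1-\cosh T$ are negative for $T\ne0$ and
have a negative second derivative at $0$. So $\Delta$ is concave on a fixed
neighborhood of $0$ and negative on the rest of this interval. For
$1\le T\le\ell$ we have $r\le-\frac18T^{-3}+O(\eps)<0$. For $T\ge\ell$ we have
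$G\tau^{-T/\eps}\ge c\sqrt\kappa\ge r$. Hence $\Delta(\eps k)\le0$ for all $k$.
\end{proof}

We turn to the opposite direction. Call a tuning \emph{regular} if
$1\le\lambda\le2$, $b=O(1)$ and $\tau_Q\le1-\eps+O(\eps^2)$. For a measure $\mu$
on $[0,\pi]$, let $\mu^\flat$ be its restriction to $[0,\sqrt\eps]$, expressed in
the variable $\omega=\theta/\eps$.

\begin{theorem}\label{th:upper}
For a regular tuning, let $\tau=\htau(d)>\tau_Q$ be $N$-feasible, with solution
$(\mu,F,G)$. Then $d=O(1)$, and the solution can be scaled so that the moments of
$\mu^\flat$ satisfy $M_0+3M_2=1$. With this scaling,
\begin{gather}
M_4=O(1),\qquad\int Q_{b,d}\,d\mu^\flat\le O(\eps),\qquad
\int(\pi-\theta)^2d\mu=O(1),\label{eq:apriori1}\\
G=O(\eps),\qquad F=M_2+O(\eps),\qquad R_k=O(1+\eps|k|).\label{eq:apriori2}
\end{gather}
If $\Lambda\le N\eps$, $\Lambda=O(\ell)$ and $Ge^\Lambda=O(\sqrt\eps)$, then
\begin{equation}\label{eq:dlower}
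d\ge D(b,\Lambda)-\ell^{-2}.
\end{equation}
In particular, every regular tuning satisfies
\begin{equation}\label{eq:upper}
\tau_*\le\max\big\{\tau_Q,\ \htau\big(D(b,\ell/4)-\ell^{-2}\big)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
The inequality $\tau>\tau_Q$ bounds $d$ from above. To bound it from below, take a
constant $d_0<0$ so large in modulus that $\tau_0=\htau(d_0)>\tau_Q$ and
$Q_{b,d_0}\ge1+\omega^4$. By Theorem~\ref{th:expand}, the function $E$ associated
with $\tau_0$ is positive on the whole circle. Equivalently,
\[
Y(z)=(1-\tau_0^2/z)\,\chi_\lambda(z)/\chi_q(z)
\]
has positive real part on $|z|=\tau_0$. This function is analytic on
$|z|\ge\tau_0$, including at infinity, so $\re Y>0$ throughout that region. If
$\tau\ge\tau_0$, then $R_0-\tau_0^2R_{-1}/\tau$ is a positive multiple of
$-\int|\chi_q(z)|^2\re Y(z)\,d\mu$, and is therefore negative. But
\eqref{eq:feas} shows that it is at least
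$F(1-\tau_0^2/\tau^2)+G(1-\tau_0^2)\ge0$. Hence $\tau<\tau_0$ and $d=O(1)$.

Since $E>0$ for $\theta\ge\sqrt\eps$, inequality \eqref{eq:lagone} forces
$\mu^\flat\ne0$, and we may scale as stated. By \eqref{eq:lagone} and
\eqref{eq:Eexp},
\[
\frac{\eps^2}2\Big(\int Q_{b,d}\,d\mu^\flat+O\big(\eps(1+M_4)\big)\Big)
+\int_{\theta>\sqrt\eps}E\,d\mu+(1-\tau^2)G\le0 .
\]
The last two terms are nonnegative, and $\int Q_{b,d}\,d\mu^\flat=M_4+O(1)$. It
follows that $M_4=O(1)$, that $\int Q_{b,d}\,d\mu^\flat\le O(\eps)$, and that the
last two terms are $O(\eps^2)$. Now \eqref{eq:Bexp} and \eqref{eq:high} give the
last bound in \eqref{eq:apriori1}, as well as
\begin{equation}\label{eq:Rk}
R_k=\Phi_{\mu^\flat}(T)+M_2e^{-T}+O\big(\eps(1+|T|)\big),\qquad T=\eps k .
\end{equation}
This proves \eqref{eq:apriori2}.

Under the hypotheses on $\Lambda$, \eqref{eq:feas} and \eqref{eq:Rk} give
$\Phi_{\mu^\flat}\le O(\sqrt\eps)$ at the multiples of $\eps$ in $[0,\Lambda]$.
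The same bound holds on the whole interval, because $\Phi'_{\mu^\flat}=O(1)$
there. By \eqref{eq:repair} and \eqref{eq:nu}, we have
$\mu^\flat+t\nu\in\cA_\Lambda$ for some $t=O(\eps^{1/6}\ell^6)$. This measure has
$J_b\le d+O(\eps^{1/6}\ell^6)$, which proves \eqref{eq:dlower}.

Finally, if $\tau_*>\tau_Q$, take $\tau=\tau_*$, $N=\infty$ and $\Lambda=\ell/4$.
Then $Ge^\Lambda=O(\eps\kappa^{1/4})=O(\sqrt\eps)$, and \eqref{eq:upper} follows.
\end{proof}

Our last intermediate step shows that a single SDP is exact on each bounded range
of large condition numbers.

\begin{theorem}\label{th:finite}
There is a $\kappa_0$ with the following property. For every $\kappa'>\kappa_0$
there is a finite $N$ such that $\tau_N=\tau_*$ for all regular tunings with
$\kappa_0\le\kappa\le\kappa'$ and $\tau_*\le\htau(0)$.
\end{theorem}

\begin{proof}
Consider such a tuning and an $N$-feasible number $\tau=\htau(d)>\tau_*$, with its
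solution scaled as in Theorem~\ref{th:upper}. Write $\tau_*=\htau(d_*)$. By
Theorem~\ref{th:lower}, $0\le d_*\le J_b(\gamma_{1/6})+O(\ell^{-2})$. Therefore
\[
-O(\ell^{-2})\le\int Q_{b,d_*}\,d\gamma_{1/6}
=\tfrac56Q_{b,d_*}(0)-\tfrac1{12}-\tfrac43d_* .
\]
So $Q_{b,d}(0)\ge Q_{b,d_*}(0)\ge\frac1{11}$ for large $\kappa$. Then
\eqref{eq:apriori1} gives $M_0=O(M_2+\eps)$. Using \eqref{eq:apriori2} and
\eqref{eq:chi}, we conclude that
\begin{equation}\label{eq:Fpos}
M_2\ge c,\qquad F\ge c,\qquad B(1)\le-c\,\eps .
\end{equation}

Fix $\kappa_0$ large enough for these estimates. Suppose that the theorem fails
for some $\kappa'$, and choose such a tuning and solution for every $N$. The
parameters now range over a compact set. Passing to a subsequence, we may assume
that the tunings, $\tau$, $F$, $G$ and every $R_k$ converge, with
$\lim\tau\in(0,1)$, and that the measures $(\pi-\theta)^2\mu$ converge weakly to
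some $\tilde\mu$.

If $\lim G>0$, then for large $N$ the inequalities \eqref{eq:feas} with $|k|>N$
hold automatically, by \eqref{eq:apriori2} and \eqref{eq:Fpos}. This would make
$\tau>\tau_*$ an $\infty$-feasible number. So $\lim G=0$, and the limit sequence
$\bar R_k$ satisfies
\begin{equation}\label{eq:contradict}
\bar R_0>0,\qquad\limsup_{k\to\infty}\bar R_k\le0 .
\end{equation}

We contradict \eqref{eq:contradict} by duality. Fix a member of our sequence. Its
$\tau$ is not $\infty$-feasible, so by compactness it is not $n$-feasible for some
finite $n$. Consider the vectors $(R'_k-F'\tau^k-G'\tau^{-k})_{|k|\le n}$ obtained
from all $\mu',F',G'\ge0$ with $\mu'([0,\pi])+F'+G'=1$. They form a compact convex
set that misses the cone $\{y:y_0=0,\ y_k\le0\}$. Strict separation gives numbers
$c_k$, nonnegative for $k\ne0$, such that $Z(w)=\sum_kc_kw^k$ satisfies
\[
\re(BZ)>0\ \text{ on the circle},\qquad Z(\tau)<0,\qquad Z(1/\tau)<0 .
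\]
Necessarily $c_0<0$, and we scale to $c_0=-1$. Then $|c_k|\le\tau^{|k|}$ and
$Z(1)\le2/(\tau+\tau^{-1})-1$. Combining the relations \eqref{eq:feas} with the
weights $c_k$, we get
\begin{equation}\label{eq:slack}
0\le\int\re(BZ)\,d\mu\le FZ(\tau)+GZ(1/\tau)+\sum_{|k|>N}\tau^{|k|}|R_k|\le o(1)
\qquad(N\to\infty).
\end{equation}

Along a further subsequence, $\re(BZ)$ converges uniformly to a function $U\ge0$
whose Fourier coefficients decay exponentially. So $U$ is real analytic in
$\theta$. It is positive at $\theta=0$, by \eqref{eq:Fpos} and the bound on
$Z(1)$. Hence $U$ has finitely many zeros. By \eqref{eq:slack},
$\int U\,d\tilde\mu=0$, so these zeros carry $\tilde\mu$.

Let $\Pi$ be a real polynomial whose roots are a triple root at $-1$ and simple
roots at $e^{\pm i\theta}$ for the zeros $\theta\in(0,\pi)$ of $U$. The function
$\Pi(e^{i\theta})/(\pi-\theta)^2$ is continuous on $[0,\pi]$ and vanishes on the
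support of $\tilde\mu$. Therefore, for every $k$,
\[
\Pi(\mathsf S)\bar R_k=\lim_{N\to\infty}\int\re\big[B(w)\Pi(w)w^k\big]\,d\mu=0 .
\]
Thus $\bar R_k$ is a finite trigonometric sum plus $(-1)^k$ times a polynomial in
$k$. The polynomial is constant, because $\bar R_k$ is bounded above for $k\ge0$.
So $\bar R_k$ is almost periodic, and $\limsup_{k\to\infty}\bar R_k\ge\bar R_0$.
This contradicts \eqref{eq:contradict}.
\end{proof}

We can now state and prove the main result. Put
\[
\eps_1=\eps_2=\frac1{\sqrt{2\kappa}},\qquad\eps_3=\sqrt{\frac2{3\kappa}},\qquad
A_1=A_2=\frac12,\qquad A_3=\frac7{12}.
\]

\begin{theorem}\label{th:main}
There are positive constants $c$, $C$ and $\kappa_0$ such that the following
statements hold for each of the three rates $\tau_*^{(i)}$ in \eqref{eq:three}.
\begin{enumerate}
\item For $\kappa\ge\kappa_0$,
\begin{equation}\label{eq:main}
\tau_*^{(i)}=1-\eps_i-\big(A_i+D_i(\infty)-\rho_i(\kappa)\big)\eps_i^2,
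\qquad\rho_i(\kappa)\ge\frac c{\log\kappa},\qquad
\lim_{\kappa\to\infty}\rho_i(\kappa)=0 .
\end{equation}
\item Every semialgebraic function $\sigma(\kappa)$ satisfies
$|\sigma-\tau_*^{(i)}|\ge c/(\kappa\log\kappa)$ for all large $\kappa$. If
$\sigma$ is an upper bound on $\tau_*^{(i)}$ for all large $\kappa$, then so is
$\sigma-c_\sigma/\kappa$, for some $c_\sigma>0$.
\item There is a sequence $\kappa_0<\kappa_1<\kappa_2<\cdots$, depending on $i$
and tending to infinity, such that $\tau_*^{(i)}$ is algebraic and real analytic
on each interval $(\kappa_j,\kappa_{j+1})$, and is not $C^\infty$ on any
neighborhood of $\kappa_j$ for $j\ge1$.
\item If $\kappa\ge\kappa_0$ and $N\le c\sqrt\kappa\log\kappa$, then
\[
\tau_N^{(i)}\ge\tau_*^{(i)}+\frac c{\kappa+N\sqrt\kappa}.
\]
For $i=1$ this threshold has the right order: $\tau_N^{(1)}=\tau_*^{(1)}$ whenever
$\kappa\ge\kappa_0$ and $N\ge C\sqrt\kappa\log\kappa$.
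\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for $\min(N/\sqrt\kappa,\ell)\le\Lambda\le\ell$,
\begin{align}
\tau_*^{(i)}&\le1-\eps_i-\big(A_i+D_i(\ell/4)-O(\ell^{-2})\big)\eps_i^2,\label{eq:sand1}\\
\tau_N^{(i)}&\ge1-\eps_i-\big(A_i+D_i(\Lambda)+O(\ell^{-2})\big)\eps_i^2.\label{eq:sand2}
\end{align}

\emph{The case $i=1$.} Here $\lambda=1$, $\chi_\lambda=z^2$ and $\eps=\eps_1$. With
$x=(2\kappa-1)^{-1/2}=\eps+O(\eps^3)$, the momentum in \eqref{eq:SJtuning} is
$(1-x)/(1+x)^2$, so $b=O(\eps)$. Also $|D(b,\Lambda)-D_1(\Lambda)|\le|b|$ and
$\tau_Q=\htau(\frac12)+O(\eps^3)$. Both inequalities follow from
Theorems~\ref{th:lower} and~\ref{th:upper}.

\emph{The case $i=2$.} For \eqref{eq:sand1}, take $b=b_{\ell/4}$ from
\eqref{eq:lagrange}. Since $D(b,\ell/4)\le b+\frac12$, the roots of $\chi_q$ lie
below the second term in \eqref{eq:upper}, which gives the claim. Inequality
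\eqref{eq:sand2} is trivial for tunings with $\tau_*>1-\eps_2$. All other tunings
are regular by Theorem~\ref{th:localize}, and for them we use
Theorem~\ref{th:lower} and $D(b,\Lambda)\le D_2(\Lambda)$.

\emph{The case $i=3$.} The condition $\chi_\lambda(-\tau)\ge0$ is equivalent to
\begin{equation}\label{eq:step}
\lambda\le1+\frac{\tau^2}{(1+\beta)\tau+\beta}.
\end{equation}
If $b=O(1)$ and $\tau=1-\eps+O(\eps^2)$, the right side is
$\frac43+\frac29\eps+O(\eps^2)$.

For \eqref{eq:sand1}, take $\lambda=\frac43+\frac29\eps_3-\eps_3^{3/2}$ and
$b=b_{\ell/4}$. Then
$\eps=\sqrt{\lambda/(2\kappa)}=\eps_3+\frac1{12}\eps_3^2+O(\eps_3^{5/2})$. One root
of $\chi_\lambda$ is close to $\frac13$, and by \eqref{eq:step} the other lies in
$(-\htau(1),0)$. As $D_2\le\frac14$, the second term in \eqref{eq:upper} again
dominates, and \eqref{eq:sand1} follows.

For \eqref{eq:sand2}, it suffices to consider tunings with $\tau_*\le1-\eps_3$.
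Inequality \eqref{eq:step} holds at $\tau=1$, so $\lambda\le1+1/(1+2\beta)\le2$.
The roots $z_1,z_2$ of $\chi_q$ satisfy $|1-z_j|\ge\eps_3$ and
$|1-z_1||1-z_2|=\chi_q(1)=q$. Hence $\lambda\ge\frac23$ and $|1-z_j|=O(\eps_3)$.
Since $z_1z_2=(1-q)\beta$, we get $\beta=1+O(\eps_3)$, and then
$\lambda\le\frac43+O(\eps_3)$. This means that $\eps\le\eps_3+O(\eps_3^2)$, so
$\tau_*\le1-\eps+O(\eps^2)$.

Theorems~\ref{th:localize} and~\ref{th:lower} now give $b=O(1)$ and
$\tau_*\ge1-\eps-O(\eps^2)$. Thus $\eps=\eps_3+O(\eps_3^2)$, and the tuning is
regular. Inequality \eqref{eq:step} at $\tau=\tau_*$ yields
\begin{equation}\label{eq:epsmax}
\eps\le\eps_3+\tfrac1{12}\eps_3^2+O(\eps_3^3),
\end{equation}
and Theorem~\ref{th:lower} gives \eqref{eq:sand2}.

\emph{Part 1.} Take $N=\infty$ and $\Lambda=\ell$ in
\eqref{eq:sand1}--\eqref{eq:sand2}. We obtain
\[
D_i(\infty)-D_i(\ell)-O(\ell^{-2})\le\rho_i(\kappa)\le
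D_i(\infty)-D_i(\ell/4)+O(\ell^{-2}).
\]
The right side tends to zero, and the left side is at least $c/\ell$ by
Theorem~\ref{th:growth}.

\emph{Part 2.} Write $\sigma$ in the form \eqref{eq:main}, with a semialgebraic
function $\tilde\rho$ in place of $\rho_i$. A semialgebraic function has a limit
in $[-\infty,\infty]$ at infinity, and if the limit is zero, the function is
$O(\kappa^{-\delta})$ for some $\delta>0$ \cite{BCR}. In either case, part 1 gives
$|\tilde\rho-\rho_i|\ge c/(2\log\kappa)$ for large $\kappa$. If
$\tilde\rho\ge\rho_i$, the limit can be neither negative nor zero. Then
$\tilde\rho-\rho_i$ eventually exceeds a positive constant.

\emph{Part 3.} The tuning \eqref{eq:SJtuning} is regular, and so is every tuning
whose rate is within $\kappa^{-2}$ of the infimum in the second or third case of
\eqref{eq:three}. These tunings satisfy $\tau_*\le\htau(0)$, by part 1,
\eqref{eq:epsmax} and $D_i(\infty)>0$. All other tunings satisfy
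$\tau_N\ge\tau_*$. By Theorem~\ref{th:finite}, on each interval
$[\kappa_0,\kappa']$ we therefore have $\tau_*^{(i)}=\tau_N^{(i)}$ for some $N$. By
Remark~\ref{rem:sdp}, $\tau_*^{(i)}$ is semialgebraic on that interval.

A semialgebraic function of one variable is algebraic and real analytic outside a
finite set. It is also real analytic on every open interval where it is $C^\infty$
\cite[Proposition 8.1.8]{BCR}. It remains to show that there are infinitely many
exceptional points. Otherwise $\tau_*^{(i)}$ would be real analytic on a
half-line. A nontrivial polynomial relation between $\kappa$ and $\tau_*^{(i)}$
holds on some subinterval, and it would extend to the half-line by analytic
continuation. For large $\kappa$, our function would then be one of the finitely
many real branches of an algebraic curve. It would be semialgebraic there,
contrary to part 2.

\emph{Part 4.} Take $\Lambda=\max(\Lambda_0,N/\sqrt\kappa)$. If $c$ is small, then
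$C_1\Lambda\le\ell/4$. By \eqref{eq:sand1}, \eqref{eq:sand2} and
Theorem~\ref{th:growth}, the difference $\tau_N^{(i)}-\tau_*^{(i)}$ is at least a
constant times $\eps_i^2/\Lambda$. This is the first claim.

For the second claim, suppose that $\tau=\htau(d)>\tau_*^{(1)}$ is $N$-feasible for
the tuning \eqref{eq:SJtuning}, and scale the solution as in
Theorem~\ref{th:upper}. By \eqref{eq:sand2}, $d\le D_1(\ell)+O(\ell^{-2})$. If
$G\le\kappa^{-C_1-1}$, then \eqref{eq:dlower} applies with $\Lambda=C_1\ell$ and
contradicts Theorem~\ref{th:growth}. So $G>\kappa^{-C_1-1}$, and $F$ is bounded
below by \eqref{eq:Fpos}. By \eqref{eq:apriori2}, the inequalities \eqref{eq:feas}
then hold for all $|k|\ge C\sqrt\kappa\log\kappa$, provided $C$ is large. Thus
$\tau$ is $\infty$-feasible, which is impossible.
\end{proof}

\section{The pathway towards the proof}

The proofs above do not explain how one arrives at the scaling \eqref{eq:scaling}
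or why a logarithm should appear. We give an informal account, since the same
steps may apply to other algorithms.

First, we write the certificate of \cite{Safavi} in the frequency domain. Its
tuning and rate correspond to $b=d=0$ in the limit, and then $Q_{b,d}$ is the
perfect square $(\omega^2-1)^2$. So the bound \eqref{eq:SJrate} could only be
tight for a single spiral, of frequency $\omega=1$.

Second, we observe that no convex function produces this spiral. After most of a
turn it comes back too close to its earlier path: for example, $\phi_1(2\pi)>0$.
A turn takes about $2\pi/\eps$ iterations, so an IQC with bounded memory cannot
detect the conflict. A true worst case must spread its spectrum, and
$D_1(\Lambda)$ is the price of doing so up to the time $\Lambda$.

Third, we ask how long the spreading must remain effective. The variable $G$
relaxes the constraint at time $T$ by about $Ge^T$. By \eqref{eq:lagone}, a value
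$G\approx\eps$ can be afforded at the order that we study. The constraints thus
switch off near $T=\log(1/\eps)$.

Finally, a cutoff at a logarithmic time would still give a power of $\kappa$ if
$D_i(\Lambda)$ converged exponentially fast. Theorem~\ref{th:growth} shows that it
does not. The constraint makes the autocorrelation $K$ almost monotone, which
forces spectral mass near zero. We detect this mass with a test function having
prescribed signs in both time and frequency, as in the linear programming bounds
of \cite{CohnElkies}. A window of length $\Lambda$ cannot resolve frequencies
below $1/\Lambda$, so part of the mass there can be removed.

\section{Discussion}

Theorem~\ref{th:main} shows how accurate the bound of \cite{Safavi} is. Since
$\tau_{SJ}=\sqrt{1-\eps_1^2}-\eps_1$, for $i=1,2$ we have
\[
\tau_{SJ}-\tau_*^{(i)}=\frac{D_i(\infty)+o(1)}{2\kappa},\qquad
0<D_1(\infty)\le\frac3{20},\qquad D_1(\infty)\le D_2(\infty)\le\frac14 .
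\]
So \eqref{eq:SJrate} is not tight for any large $\kappa$, but no semialgebraic
upper bound has an error of smaller order. The relative effect of this error on
the number of iterations is $O(\kappa^{-1/2})$. Our result is therefore a limit on
exact analysis, and it does not make the known bounds less useful in practice.

Part 2 covers more than the SDP of \cite{Lessard}. Take any SDP or sum-of-squares
program of fixed size whose data are semialgebraic in $\kappa$, the tuning, $\tau$
and finitely many auxiliary parameters. By the Tarski--Seidenberg theorem, the
best rate that it certifies is semialgebraic, whichever inequalities it uses.
Part 3 excludes every expression that is smooth for large $\kappa$. This includes
all expressions built from finitely many algebraic operations, exponentials,
logarithms and case distinctions \cite{DriesMiller}. Restricting to
\eqref{eq:SJtuning}, we see that $\tau_*$ has no such expression as a function of
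$\kappa$, $\alpha$ and $\beta$ either.

The extremal trajectories also become more complicated as $\kappa$ grows. For the
tuning \eqref{eq:SJtuning}, the number of spirals needed to solve \eqref{eq:feas}
with $\tau=\tau_*$ and $N=\infty$ tends to infinity. Indeed, the proofs of
Theorem~\ref{th:upper} and of \eqref{eq:Fpos} apply to such a solution. If the
number of atoms stayed bounded along a sequence $\kappa\to\infty$, the measures
$\mu^\flat$ would have a finitely supported limit point with $M_2>0$ and
$\Phi\le0$ on $[0,\infty)$. This is impossible, because $\Phi(T)+M_2e^{-T}$ would
be almost periodic and equal to $M_2$ at $T=0$.

\section{Conclusion and Future Work}

We have shown that the best convergence rate of NAM on smooth strongly convex
functions has no explicit formula. For large condition numbers it is the value of
an SDP on each bounded range, but it is made of infinitely many algebraic pieces,
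and every algebraic upper bound can be improved.

Several questions remain open. Our argument does not cover the classical tuning,
for which $b$ is of order $\sqrt\kappa$, although we expect its rate to have
infinitely many pieces as well. We have not computed the constants $D_i(\infty)$,
located the points $\kappa_j$, or found the exact order of $\rho_i$. It would also
be interesting to characterize the first-order methods that, like the triple
momentum method, do have an algebraic exact rate.

\begin{thebibliography}{99}

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization
algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26,
no.~1, pp. 57--95, 2016.

\bibitem{Safavi}
S.~Safavi, B.~Joshi, G.~Fran\c{c}a, and J.~Bento, ``An explicit convergence rate
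for Nesterov's method from SDP,'' in \emph{IEEE International Symposium on
Information Theory}, 2018, pp. 1560--1564. arXiv:1801.04492.

\bibitem{VanScoy}
B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally
convergent first-order method for minimizing strongly convex functions,''
\emph{IEEE Control Systems Letters}, vol.~2, no.~1, pp. 49--54, 2018.

\bibitem{DroriTaylor}
Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex
minimization,'' \emph{J. Complexity}, vol.~68, 2022. arXiv:2101.09740.

\bibitem{TaylorLyap}
A.~Taylor, B.~Van~Scoy, and L.~Lessard, ``Lyapunov functions for first-order
methods: Tight automated convergence guarantees,'' in \emph{International
Conference on Machine Learning}, 2018.

\bibitem{Gannot}
O.~Gannot, ``A frequency-domain analysis of inexact gradient methods,''
\emph{Math. Program.}, vol. 194, pp. 975--1016, 2022.

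\bibitem{Dobson}
P.~Dobson, J.~M. Sanz-Serna, and K.~C. Zygalakis, ``On the connections between
optimization algorithms, Lyapunov functions, and differential equations: Theory
and insights,'' arXiv:2305.08658, 2023.

\bibitem{Kharitenko}
A.~Kharitenko and C.~W. Scherer, ``On the exactness of a stability test for Lur'e
systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.

\bibitem{Goujaud}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the
heavy-ball method,'' arXiv:2307.11291, 2023.

\bibitem{Hernanz}
M.~Hernanz, ``The optimal rate constant of heavy-ball momentum on smooth strongly
convex functions,'' arXiv:2611.12310, 2026.

\bibitem{PVT1}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, ``Two answers on heavy-ball
dynamics,'' arXiv:2610.09912, 2026.

\bibitem{Pokutta}
S.~Pokutta and B.~Stellato, ``The exact worst-case asymptotic rate of Nesterov
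acceleration for strongly convex optimization,'' arXiv:2610.15125, 2026.

\bibitem{PVT2}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, ``Exact (non-)accelerations of
heavy-ball discretizations,'' arXiv:2611.13584, 2026.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,''
\emph{Math. Program.}, vol. 161, pp. 307--345, 2017.

\bibitem{Patterson}
S.~J. Patterson, ``The limit set of a Fuchsian group,'' \emph{Acta Math.}, vol.
136, pp. 241--273, 1976.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer,
1998.

\bibitem{CohnElkies}
H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,'' \emph{Ann. of
Math.}, vol. 157, pp. 689--714, 2003.

\bibitem{DriesMiller}
L.~van~den Dries and C.~Miller, ``On the real exponential field with restricted
analytic functions,'' \emph{Israel J. Math.}, vol.~85, pp. 19--56, 1994.

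\end{thebibliography}

\end{document}
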